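# Choosing the supplier base in economic lot sizing with constant capacity and piecewise linear concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lot sizing with constant capacity and concave inventory costs, $m$ competing suppliers induce a piecewise linear concave ordering cost, and an optimal plan for $T$ periods can be found in $O(mT^3)$ time (Ou, 2017). We ask which suppliers to keep when their number is limited or each requires a one-time fee. Tariffs are time-invariant and costs are nonnegative. We show that the problem is strongly NP-hard even if only the demands vary over time. We give a $(1+\varepsilon)$-approximation algorithm that runs in $(2T/\varepsilon)^{O(1/\varepsilon)}m$ time. Under the Gap Exponential Time Hypothesis the exponent is optimal up to a constant factor, already for uncapacitated instances with time-varying concave holding costs of at most two pieces.

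*Keywords:* Economic lot-sizing; Constant capacity; Concave ordering costs; Supplier selection; Approximation scheme

## 1. Introduction

The economic lot-sizing problem with constant capacity asks for a cheapest way to meet known demands over $T$ periods when no order may exceed a fixed size. Florian and Klein [6] solve it in $O(T^4)$ time for concave ordering and inventory costs, and van Hoesel and Wagelmans [16] obtain $O(T^3)$ time for linear holding costs without backlogging. Ou [13] allows concave holding and backlogging costs and obtains $O(mT^3)$ time when the ordering costs are piecewise linear concave with $m$ segments on average. Papadopoulos [15] has recently reached $O(T^3\alpha(T))$ time for general concave costs, where $\alpha$ is the inverse Ackermann function.

Ou motivates the $m$ segments as the tariffs of $m$ competing suppliers, each with a set-up cost and a unit price. His planner may call on any of them at any time. A firm, however, usually has to qualify a supplier before ordering from it, and wants to deal with only a few. In this paper we ask which segments to keep: the planner may keep at most $k$ suppliers, and pays a one-time fee for each.

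Lot sizing with supplier selection is studied by Basnet and Leung [1] and by Zhao and Klabjan [19], and Cárdenas-Barrón et al. [2] prove a multi-item version NP-hard. In those models the fixed charge of a supplier is paid again in every period in which it is used, so no choice of suppliers binds the whole horizon. We are not aware of earlier complexity results for the single-item question studied here.

If prices may depend on the period, the question contains set covering. Take unit demands, unit capacity and no other costs than prices, and let a supplier charge 0 in the periods of its set and 1 elsewhere. It is then NP-hard to decide whether the optimum is zero. We therefore study *time-invariant* tariffs, for which each half of the problem is easy. For fixed suppliers, it is Ou's problem. For a fixed plan, each supplier is cheapest on an interval of order sizes, and dynamic programming applies as for location problems on a line [8]. We prove the following for the joint problem.

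- It is strongly NP-hard, and W[2]-hard in $k$, even with a unit holding cost and without capacity or backlogging (Theorem 1).
- In the full model, with nonnegative costs, a $(1+\varepsilon)$-approximate solution can be found in $(2\rho)^{O(1/\varepsilon)}mT^3\log(2T)$ time. Here $\rho$ is the smaller of $T/\varepsilon$ and the largest ratio between two set-up costs (Theorem 2).
- Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent $1/\varepsilon$ is optimal for time-varying concave holding costs (Theorem 3). For time-varying linear holding costs and $\rho\le2$, time exponential in $1/\varepsilon$ is still necessary when $k$ is prescribed (Theorem 4).

Our scheme rounds set-up costs geometrically, in the spirit of the piecewise linear approximations of Magnanti and Stratila [10]. It then guesses a vector of rounded fees, as Chekuri and Khanna [3] guess rounded profits. Direct guessing loses a factor $\log(1/\varepsilon)$ in the exponent. We avoid the loss by showing that a supplier with a close competitor in the optimal base must have a small fee. For lower bounds on the exponents of approximation schemes in other areas, see Marx [12].

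## 2. Model

Period $t=1,\dots,T$ has an integer demand $d_t\ge0$ and an inventory cost function $H_t\ge0$. The function $H_t$ is concave on each of $(-\infty,0]$ and $[0,\infty)$, and $H_t(0)=0$. The capacity $C$ is an integer with $0<\sum_t d_t\le TC$. Supplier $j=1,\dots,m$ has a set-up cost $s_j\ge0$, a unit price $p_j\ge0$ and a fee $f_j\ge0$.

A *base* is a nonempty set $S$ of suppliers. Its ordering cost is given by $P_S(0)=0$ and

$$P_S(x)=\min_{j\in S}\,(s_j+p_jx)\qquad(x>0).$$

Writing $X_t$ for the order and $I_t$ for the closing inventory in period $t$, the problem is

$$\begin{aligned}
\mathbf{SB}:\quad&\text{minimize}&&\sum_{j\in S}f_j+\sum_{t=1}^T\big[P_S(X_t)+H_t(I_t)\big]\\
&\text{subject to}&&I_t=I_{t-1}+X_t-d_t,\quad 0\le X_t\le C\quad(t=1,\dots,T),\\
&&&I_0=I_T=0,\qquad 1\le|S|\le k.
\end{aligned}$$

In the *budget version* all fees are zero. In the *fee version* $k=m$ and all fees are equal.

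We call an instance *plain* if $C\ge\sum_td_t$ and backlogging is forbidden. Since integral optimal plans exist [6], a sufficiently steep linear backlogging cost has the same effect as forbidding backlog. Running times of our algorithm count arithmetic operations and evaluations of $H_t$. In the hardness results all data are explicit rationals, and $|\mathcal I|$ denotes the length of the input.

As an illustration, let **E** be the plain instance with $T=2$, demands $(1,10)$, $H_t(I)=I$, no fees, and three suppliers with $(s_j,p_j)=(0,3),(4,1),(12,0)$. For $k\ge2$ the optimum is 15 and uses suppliers 1 and 3. For $k=1$ it is 19 and uses supplier 2. Supplier 3 alone gives 22, with a different plan that orders only once.

## 3. Notation and properties

Let $V(S)$ be the least ordering and inventory cost with base $S$, and let $\mathrm{OPT}$ be the optimal value of **SB**. We use two known results.

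**Lemma 1** (Ou [13]). *Given the segments of $P_S$, the value $V(S)$ and an optimal plan can be computed in $O(|S|T^3)$ time.*

**Lemma 2** (Wagner and Whitin [17], Zangwill [18]). *In a plain instance, every base has an optimal plan with $I_{t-1}X_t=0$ for all $t$.*

We call such a plan a *zero-inventory plan*. Each of its orders covers the demand of a *run* of consecutive periods, starting in the period of the order.

Deleting an unused supplier never increases the cost, so some optimal solution uses every supplier of its base. Let $Z_1=\min_j\,[f_j+V(\{j\})]$. In example **E**, $Z_1=19$.

**Lemma 3.** $\mathrm{OPT}\le Z_1\le T\cdot\mathrm{OPT}$.

**Proof.** The first inequality is clear. Take an optimal solution that uses all its suppliers, and let $j$ have the lowest price among them. Then $s_j\le\mathrm{OPT}$. Giving every order to $j$ increases the cost by at most $(T-1)s_j$. □

## 4. NP-hardness

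**Theorem 1.** *Both versions of* **SB** *are strongly NP-hard on plain instances with $H_t(I)=I$ for all $t$ and $I\ge0$. On these instances the budget version is W[2]-hard with parameter $k$.*

**Proof.** In Hitting Set we are given nonempty subsets of $\{1,\dots,n\}$ and ask whether at most $\kappa$ elements meet them all. This problem is NP-hard [9] and W[2]-hard in $\kappa$ [5].

Create suppliers $0,1,\dots,n$ with

$$s_0=16n^2,\quad p_0=0,\qquad s_j=11n^2+j^2,\quad p_j=4n-2j\quad(1\le j\le n).$$

Let $P$ be the ordering cost of the full base. It is nondecreasing, and $11n^2\le P(x)\le16n^2$ for $x>0$. For $j\ge1$,

$$s_j+p_jx=11n^2+4nx-x^2+(x-j)^2.\tag{1}$$

Hence supplier $a$ is the unique cheapest one for an order of size $a\in\{1,\dots,n\}$. Supplier 0 is the unique cheapest one for sizes of at least $9n$, where every other supplier charges at least $29n^2$.

For each given set $A=\{a_1<\dots<a_q\}$, append to the horizon a block of $24n^2$ periods, numbered locally from 0. Put $a_{q+1}=10n$. Period 0 has demand $a_1$, period $6n+a_i$ has demand $a_{i+1}-a_i$ for $i=1,\dots,q$, and the other periods have no demand. We call the periods $6n+a_i$ *late*. The block has total demand $10n$, of which exactly $a$ precedes period $6n+a$ for $a\in A$. Its last positive demand is at least $9n$.

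Consider an optimal zero-inventory plan for the full base. It orders only in periods of positive demand, since any other order could be postponed with a gain. Splitting an order in two raises the ordering cost by at most $16n^2$. We deduce three facts about each block.

(i) There is an order in period 0. This is forced in the first block. In a later block, the demand of period 0 would otherwise be held for at least $24n^2-7n\ge17n^2$ periods, and splitting would pay.

(ii) There is an order in a late period. Otherwise splitting at the last late period would save at least $6n\cdot9n$ in holding cost.

(iii) There is only one such order. Otherwise merge the last two. The last one already costs $16n^2$, so merging saves at least $11n^2$ in ordering cost. It adds less than $n\cdot10n$ in holding cost.

Thus, for some $a\in A$, the plan orders $a$ units in period 0 and $10n-a$ units in period $6n+a$. Let $\Sigma=\sum_t t\,d_t$ over the block. By (1), the block costs

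$$(11n^2+4na-a^2)+16n^2+\Sigma-(6n+a)(10n-a)=\Sigma-33n^2 .$$

This does not depend on $a$, so every choice of one $a\in A$ per block is optimal. By Lemma 2 and the uniqueness of the cheapest suppliers, $V(S)$ equals the value of the full base if and only if $S$ contains supplier 0 and meets every given set.

For the budget version take $k=\kappa+1$. For the fee version let every fee be $1/(n+2)$. The values $V(S)$ are integers and the fees total less than 1, so an optimal base is a smallest one that attains the value of the full base. All numerators and denominators are polynomially bounded. □

In particular, no fully polynomial approximation scheme exists unless P = NP.

## 5. An approximation scheme

Fix $0<\varepsilon\le1$, and let

$$\rho=\min\Big\{\frac{s_{\max}}{s_{\min}},\frac T\varepsilon\Big\},\qquad N=\Big\lceil\frac2\varepsilon\ln(2\rho)\Big\rceil ,$$

where the first ratio is infinite if $s_{\min}=0$. Then $(1+\varepsilon)^N\ge\rho$ and $N\ge\lceil1/\varepsilon\rceil$.

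Suppose for now that we know a number $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. Discard the suppliers with $s_j>B$, and put $\theta=\max\{s_{\min},\varepsilon B/T\}$. The *class* of a remaining supplier $j$ is the least integer $c\ge0$ with $s_j\le\theta(1+\varepsilon)^c$. Its rounded set-up cost is $\hat s_j=\theta(1+\varepsilon)^c$. Since $s_j\le\rho\theta$, all classes lie in $\{0,\dots,N\}$.

We have $s_j\le\hat s_j\le(1+\varepsilon)s_j+\varepsilon B/T$. An optimal solution that uses all its suppliers loses none of them in the discarding, and it has at most $T$ orders. Hence the optimal value $\hat Z$ of the rounded instance satisfies

$$\hat Z\le(1+\varepsilon)\mathrm{OPT}+\varepsilon B\le3B.\tag{2}$$

Take an optimal solution of the rounded instance with as few suppliers as possible. No supplier in it has both class and price at least those of another, since it could then be dropped. Its suppliers $j_1,\dots,j_q$ can therefore be ordered so that their classes satisfy $c_1<\dots<c_q$ and their prices decrease. Define the *gaps*

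$$r_i=c_{i+1}-c_i\quad(i<q),\qquad r_q=\lceil1/\varepsilon\rceil.\tag{3}$$

They sum to at most $2N$. The next lemma is the key property.

**Lemma 4.** $\sum_{i=1}^q f_{j_i}/r_i\le6\varepsilon B$.

**Proof.** Let $n_i$ be the number of orders given to $j_i$. If $r_i\varepsilon\ge1$, then $f_{j_i}/r_i\le\varepsilon f_{j_i}$.

If $r_i\varepsilon<1$, then $i<q$. We could drop $j_i$ and give its orders to $j_{i+1}$, whose price is lower. By optimality this does not pay, so

$$f_{j_i}\le n_i(\hat s_{j_{i+1}}-\hat s_{j_i})=n_i\hat s_{j_i}\big((1+\varepsilon)^{r_i}-1\big)\le2r_i\varepsilon\,n_i\hat s_{j_i}.$$

In both cases $f_{j_i}/r_i\le2\varepsilon(f_{j_i}+n_i\hat s_{j_i})$. The sum of the right-hand sides is at most $2\varepsilon\hat Z$, and (2) completes the proof. □

A *profile* consists of classes $0\le c_1<\dots<c_q\le N$ with $1\le q\le k$, together with nonnegative integers $\ell_1,\dots,\ell_q$ such that

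$$\sum_{i=1}^q\ell_i/r_i\le7(N+1),$$

where the $r_i$ are given by (3).

**Lemma 5.** *There are at most $2^{11(N+1)}$ profiles, and they can be listed in $2^{O(N)}$ time.*

**Proof.** There are at most $2^{N+1}$ sets of classes. Fix one, and describe each $\ell_i$ by its quotient and remainder on division by $r_i$. The quotients are at most $N+1$ nonnegative integers with sum at most $7(N+1)$, which gives at most $2^{8(N+1)}$ choices. The remainders have $\prod_ir_i\le2^{\sum_i r_i}\le2^{2N}$ choices. This description also lists the profiles. □

**Algorithm A.**

1. Compute $Z_1$ and record the corresponding solution. Stop if $Z_1=0$.
2. For each $B=Z_1/2^h$ with $h=0,\dots,\lceil\log_2T\rceil$, form the classes and put $u=\varepsilon B/(N+1)$. Then do the following for each profile.
   - For every $i$, select a supplier of lowest price among those of class $c_i$ with fee at most $\ell_iu$. Skip the profile if there is none.
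   - Evaluate the selected base with the original costs, using Lemma 1, and record the solution.
3. Return the best recorded solution.

**Theorem 2.** *For every instance of* **SB** *and every $0<\varepsilon\le1$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $(2\rho)^{O(1/\varepsilon)}mT^3\log(2T)$ time.*

**Proof.** Every recorded solution is feasible, and the case $Z_1=0$ is trivial. Otherwise, by Lemma 3, some $B$ in Step 2 satisfies $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. For this $B$, take the rounded solution described above and put $\ell_i=\lceil f_{j_i}/u\rceil$. Lemma 4 gives

$$\sum_i\ell_i/r_i\le6(N+1)+q\le7(N+1),$$

so these data form a profile.

Supplier $j_i$ is eligible in class $c_i$. Hence the supplier selected in its place has price at most $p_{j_i}$, set-up cost at most $\hat s_{j_i}$, and fee at most $f_{j_i}+u$. With the plan of the rounded solution, the selected base costs at most

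$$\hat Z+qu\le(1+\varepsilon)\mathrm{OPT}+2\varepsilon B\le(1+5\varepsilon)\mathrm{OPT}.$$

Step 1 takes $O(mT^3)$ time. By Lemmas 1 and 5, Step 2 takes $2^{O(N)}(m+T^3)\log(2T)$ time. Running the algorithm with $\varepsilon/5$ proves the theorem. □

Since $\rho\le T/\varepsilon$, the running time is at most $(2T/\varepsilon)^{O(1/\varepsilon)}m$. If the set-up costs are within a constant factor of each other, it is $2^{O(1/\varepsilon)}mT^3\log(2T)$.

## 6. Lower bounds for approximation schemes

Gap-ETH [4, 11] asserts that there are constants $\eta_0,\beta_0>0$ with the following property. No $O(2^{\eta_0M})$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\beta_0M$ clauses. By the linear-size reduction of Papadimitriou and Yannakakis [14], we may assume, after changing the constants, that each variable occurs a bounded number of times.

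Both of our reductions produce plain instances of the following form. We choose integers $0<s_1<\dots<s_m<s_{m+1}$, the last of which belongs to no supplier. We give each period a *type* $c_t\in\{1,\dots,m\}$, and set

$$\Lambda=T+s_{m+1},\qquad d_t=\Lambda^{2c_t},\qquad p_j=\Lambda^{-2j-1}.$$

Only suppliers $j\ge c$ can then serve a demand of type $c$ cheaply. For a base $S$, let

$$\sigma(c)=\min\{s_j:\ j\ge c,\ j\in S\cup\{m+1\}\}.$$

Let $\tilde V(S)$ be the least cost of a zero-inventory plan when the order for a run of largest type $c$ is charged $\sigma(c)$.

**Lemma 6.** *$\tilde V(S)\le V(S)$. If $m\in S$, then $V(S)\le\tilde V(S)+1$.*

**Proof.** Consider a run of largest type $c$. A supplier $j<c$ charges at least $\Lambda>\sigma(c)$ for it, and a supplier $j\ge c$ in $S$ charges at least $s_j\ge\sigma(c)$. With Lemma 2, this proves the first claim. If $m\in S$, then $\sigma(c)$ is attained by a supplier in $S$. Its unit price adds at most $1/\Lambda$ per period of the run, and $T/\Lambda<1$. □

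The horizon will be a sequence of blocks. The last period of each block has $H_t(I)=s_{m+1}I$, and all holding costs are nondecreasing. Cutting a run at the end of a block adds a charge of at most $s_{m+1}$ and saves at least as much in holding cost. Thus $\tilde V(S)$ is the sum of the values of the separate blocks.

A *conjunction system* is a list of conjunctions, each of two literals on distinct Boolean variables. Let $\mathrm{opt}$ be the largest number of them that can be true together.

**Lemma 7.** *Under Gap-ETH there are constants $\eta,\beta>0$ and $\Delta$ such that no $O(2^{\eta n})$-time algorithm estimates $\mathrm{opt}$ within an additive error $\beta n$ for systems with $n$ variables, each occurring in at most $\Delta$ conjunctions.*

**Proof.** Garey et al. [7] replace a clause of three literals by ten clauses of at most two literals, using one new variable. The best value of the new variable satisfies seven of them if the original clause is true, and six otherwise.

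Each new clause depends only on some pair of distinct variables of its gadget. Replace it by the conjunctions that describe its satisfying assignments on that pair. Exactly one of these holds if the clause is true, and none holds otherwise.

Occurrences stay bounded and $n\le4M$. Moreover, $\mathrm{opt}=7M$ in the satisfiable case and $\mathrm{opt}\le7M-\beta_0M$ in the other. Take $\beta=\beta_0/10$ and $\eta=\eta_0/4$. □

**Lemma 8.** *Given such a system and an integer $b\ge1$, one can construct a plain instance of either version of* **SB** *with $m=3n$ and $T\le10\Delta n2^{n/b}$, together with numbers $G\ge1$ and $K\le66\Delta bnG$, such that*

$$K-G\cdot\mathrm{opt}\ \le\ \mathrm{OPT}\ \le\ K-G\cdot\mathrm{opt}+1.\tag{4}$$

*Every holding cost is concave with at most two pieces. The size of the instance and the construction time are at most $2^{n/b}$ times a polynomial in $n$ and $b$.*

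**Proof.** *Suppliers.* Variable $i$ has three suppliers. Suppliers $3i-2$ and $3i-1$ stand for its two literals, and supplier $3i$ is its *anchor*. Write $j=3bq+r$ with $1\le r\le3b$, and set

$$g_j=2^q,\qquad s_j=(3b+r)g_j,\qquad G=g_m,\qquad s_{m+1}=s_m+G.$$

Then $G\le2^{n/b}$, $s_j\le6bg_j$ and $s_{j+1}\ge s_j+g_j$. The three suppliers of a variable have the same value $g_j$, and their set-up costs increase in steps of exactly $g_j$. We first treat the fee version, with fee $F=3\Delta G$.

*Variable blocks.* Let variable $i$ have literal suppliers $v=3i-2$ and $v'=3i-1$ and anchor $y=3i$. Put $w=G/g_y$. Create $2\Delta w$ one-period blocks of type $v$, as many of type $v'$, and $4\Delta w$ of type $y$.

Their total value with all suppliers present, which we call their *nominal value*, is at most $48\Delta bG$. The table gives the excess over the nominal value plus the fees paid for these three suppliers, in units of $\Delta G$.

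| $S\cap\{v,v',y\}$ | $v,y$ | $v',y$ | $v,v',y$ | $y$ | $v,v'$ | $v$ | $v'$ | $\emptyset$ |
|---|---|---|---|---|---|---|---|---|
| excess plus fees | $8$ | $8$ | $9$ | $9$ | $\ge10$ | $\ge11$ | $\ge9$ | $\ge14$ |

Call the variable *proper* in the first two cases. A proper variable has a truth value, and an improper one costs at least $\Delta G$ more.

*Conjunction blocks.* Let a conjunction have literal suppliers $a<a'$, and let $y$ be the anchor of the variable of $a'$. Put

$$g=g_{a'},\qquad\nu=g/g_a,\qquad\varphi=\frac{s_{a'}+\nu s_a+g}{\nu+1}.$$

Since $\nu(s_{a'}-s_a)\ge\nu g_a=g$, we have $\varphi\le s_{a'}$. Create $G/g$ copies of a block of $\nu+2$ periods with types

$$y,\ \underbrace{a,\dots,a}_{\nu},\ a'.$$

Every period of the block but the last has $H_t(I)=\varphi\min\{I,1\}$.

A single run costs $\sigma(y)+(\nu+1)\varphi$. A partition into $z+2$ runs, with $0\le z\le\nu$, costs

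$$\sigma(y)+\sigma(a')+z\,\sigma(a)+(\nu-z)\varphi .$$

This is linear in $z$, and $z=0$ is no better than a single run because $\sigma(a')\ge\varphi$. So only $z=\nu$ can compete with the single run.

If $a,a'\in S$, then $\sigma(a')+\nu\sigma(a)=(\nu+1)\varphi-g$. If either is missing, this sum is larger by at least $g$. The value of the block is therefore

$$\sigma(y)+(\nu+1)\varphi-g\cdot\mathbf 1[a,a'\in S].$$

Define the nominal value of the $G/g$ copies as $(G/g)\big(s_y+(\nu+1)\varphi\big)$. It is at most $(18b+1)G\le19bG$. The copies cost at least their nominal value minus $G\cdot\mathbf 1[a,a'\in S]$, with equality if $y\in S$.

*Total cost.* Let $K$ be the sum of all nominal values plus $8\Delta Gn$. There are at most $\Delta n/2$ conjunctions, so $K\le66\Delta bnG$. A variable takes at most $8\Delta G$ periods and a conjunction at most $3G$, which gives the bound on $T$.

Suppose $S$ has $e$ improper variables. At most $\Delta e$ conjunctions involve one of them. Any other conjunction with both suppliers in $S$ is true under the values of the proper variables. Hence

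$$\tilde V(S)+F|S|\ \ge\ K+\Delta Ge-G(\mathrm{opt}+\Delta e)\ =\ K-G\cdot\mathrm{opt}.\tag{5}$$

Equality holds for the base formed by all anchors and the true literals of an optimal assignment. This base contains $m$ and has $2n$ members, so Lemma 6 gives (4).

For the budget version take $k=2n$. Inequality (5) and the same base give (4) with $K-2nF$ in place of $K$. Finally, every number in the instance has a bit length polynomial in $n$ and $b$. □

**Theorem 3.** *Assume Gap-ETH. There is a constant $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, neither version of* **SB** *has a $(1+\varepsilon)$-approximation algorithm with running time $O(|\mathcal I|^{\gamma/\varepsilon})$. This holds for plain instances with time-varying concave holding costs of at most two pieces.*

**Proof.** Apply Lemma 8 with $b=\lfloor\beta/(134\Delta\varepsilon)\rfloor$. For small $\varepsilon$ we have $b\ge\beta/(268\Delta\varepsilon)$. Let $Z$ be the cost of a $(1+\varepsilon)$-approximate solution. By (4), the number $(K-Z)/G$ differs from $\mathrm{opt}$ by at most

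$$\frac{\varepsilon(K+1)+1}{G}\le67\varepsilon\Delta bn+1\le\frac{\beta n}2+1,$$

which is at most $\beta n$ for large $n$.

Take $\gamma=\eta\beta/(536\Delta)$. Then $|\mathcal I|^{\gamma/\varepsilon}\le2^{\eta n/2}n^{O(1)}$. Building the instance and evaluating the solution take $2^{O(n/b)}n^{O(1)}$ time, which obeys the same bound when $\varepsilon$ is small. This contradicts Lemma 7. □

In particular, under Gap-ETH no scheme runs in time $\psi(\varepsilon)|\mathcal I|^{O(1)}$ for any function $\psi$. Our last result shows that Theorem 2 also has the right dependence on $\varepsilon$ for bounded $\rho$, even with linear holding costs.

**Theorem 4.** *Assume Gap-ETH. The budget version has no approximation scheme with running time $2^{o(1/\varepsilon)}|\mathcal I|^{O(1)}$, even for plain instances with time-varying linear holding costs and $s_{\max}\le2s_{\min}$.*

**Proof.** Take a formula with $M$ clauses and bounded occurrences. Form the usual graph with a triangle for each clause and an edge between any two opposite literals. It has $3M$ vertices and $O(M)$ edges. Its independence number is the largest number of clauses that can be satisfied together.

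If the formula is satisfiable, some $2M$ vertices cover all edges. In the other case every vertex cover has at least $(2+\beta_0)M$ vertices, so any set of at most $2M$ vertices leaves at least $\beta_0M$ edges uncovered.

Put $m=3M+1$, $k=2M+1$ and $s_j=m+j$ for $j\le m+1$. Identify the vertices with the suppliers $1,\dots,3M$. For each edge $\{a,a'\}$ with $a<a'$, create a block of three periods with types $a,a',m$. Its first two periods have unit holding costs $\Lambda^{-2a'}$ and $(s_{a'}-s_a+1)\Lambda^{-2m}$.

The two partitions of the block into two runs cost

$$\sigma(m)+\sigma(a)-s_a+s_{a'}+1\qquad\text{and}\qquad\sigma(m)+\sigma(a')+1 .$$

Three runs cost $\sigma(m)+\sigma(a)+\sigma(a')$, and a single run costs at least $\sigma(m)+\Lambda^2$. Both are at least $\sigma(m)+s_{a'}+2$. Thus the block has value $s_m+s_{a'}+1$ if $S$ contains $m$ and covers the edge. Otherwise its value is larger by at least 1.

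Let $K=O(M^2)$ be the sum of $s_m+s_{a'}+1$ over the edges. By Lemma 6, $\mathrm{OPT}\le K+1$ for a satisfiable formula. In the other case $\mathrm{OPT}\ge K+\beta_0M$, because a base containing $m$ leaves at least $\beta_0M$ edges uncovered, and a base without $m$ loses in every block.

The instance has size polynomial in $M$, and a suitable $\varepsilon=\Theta(1/M)$ separates the two cases. The assumed scheme would do so in $2^{o(M)}$ time. □

## 7. Concluding remarks

Choosing which segments of a time-invariant concave ordering cost to keep is strongly NP-hard, although the plan for any given choice is easy to find. In Ou's model with nonnegative costs, Algorithm A has the best possible exponent up to a constant factor under Gap-ETH.

Two questions remain. First, the proof of Theorem 3 uses the concavity of the holding cost to link suppliers whose set-up costs are far apart. We do not know whether linear holding costs allow a running time $\psi(\varepsilon)|\mathcal I|^{O(1)}$ for unbounded $\rho$. Second, Theorems 3 and 4, unlike Theorem 1, use demands of very different magnitudes. A smaller exponent may be possible when the total demand is polynomial in $T$.

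## References

[1] C. Basnet, J.M.Y. Leung, Inventory lot-sizing with supplier selection, Comput. Oper. Res. 32 (2005) 1–14.

[2] L.E. Cárdenas-Barrón, R.A. Melo, M.C. Santos, Extended formulation and valid inequalities for the multi-item inventory lot-sizing problem with supplier selection, arXiv:2002.09916, 2020.

[3] C. Chekuri, S. Khanna, A polynomial time approximation scheme for the multiple knapsack problem, SIAM J. Comput. 35 (2005) 713–728.

[4] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[5] R.G. Downey, M.R. Fellows, Parameterized Complexity, Springer, 1999.

[6] M. Florian, M. Klein, Deterministic production planning with concave costs and capacity constraints, Manage. Sci. 18 (1971) 12–20.

[7] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

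[8] R. Hassin, A. Tamir, Improved complexity bounds for location problems on the real line, Oper. Res. Lett. 10 (1991) 395–402.

[9] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[10] T.L. Magnanti, D. Stratila, Separable concave optimization approximately equals piecewise linear optimization, in: Proc. IPCO, 2004, pp. 234–243.

[11] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: Proc. ICALP, 2017.

[12] D. Marx, On the optimality of planar and geometric approximation schemes, in: Proc. FOCS, 2007, pp. 338–348.

[13] J. Ou, A polynomial time algorithm to the economic lot sizing problem with constant capacity and piecewise linear concave costs, Oper. Res. Lett. 45 (2017) 493–497.

[14] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.

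[15] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277, 2026.

[16] C.P.M. van Hoesel, A.P.M. Wagelmans, An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities, Manage. Sci. 42 (1996) 142–150.

[17] H.M. Wagner, T.M. Whitin, Dynamic version of the economic lot size model, Manage. Sci. 5 (1958) 89–96.

[18] W.I. Zangwill, Minimum concave cost flows in certain networks, Manage. Sci. 14 (1968) 429–450.

[19] Y. Zhao, D. Klabjan, A polyhedral study of lot-sizing with supplier selection, Discrete Optim. 9 (2012) 65–76.
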